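# The average-case exponent of exact minimal d-separation in unordered random Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Pearl studied random Bayesian networks (BN) with $n$ nodes and at most $k$ parents per node, and bounded the average time for finding a minimal d-separator by a linear function of $n$. We determine how far this bound can be lowered when $k\ge2$ is fixed, the algorithm must always be correct, and the BN is given by adjacency lists, with no topological order and no preprocessing. With parent and child lists, the optimal expected time is $n^{\alpha+o(1)}$, where
$$\alpha=\frac{(k-1)(k-2)}{k^2+k-1}.$$
With parent lists alone, it is $n^{1-1/k+o(1)}$. The lower bounds are unconditional. They hold for adaptive randomized algorithms, whichever minimal d-separator is returned.

## 1 INTRODUCTION

A Bayesian network encodes conditional independences by d-separation in a directed acyclic graph (DAG). Two nonadjacent nodes are always d-separated by the union of their parent sets. It is harder to find a *minimal* d-separator, one with no d-separating proper subset. Chen and Pearl (2014) studied the average cost of this task in a random BN with $n$ nodes and indegree at most $k$, and gave the bound $O(k^5n)$.

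In this paper, we find the optimal exponent for every fixed $k\ge2$, for algorithms that never err and are given neither a topological order nor preprocessed data. Our main result is that every such algorithm inspects $n^{\alpha-o(1)}$ nodes on average, even if it can follow edges in both directions. We match this with an algorithm whose expected time is $O(n^\alpha)$ for $k\ge3$ and $n^{o(1)}$ for $k=2$. For $k=2,3,4,5$, the exponent is $0,\ 2/11,\ 6/19,\ 12/29$. We also show that the exponent rises to $1-1/k$ when only parent lists are available.

Separators are classically found in the moral graph of the ancestral set (Acid and de Campos, 1996; Tian et al., 1998), and van der Zander and Liśkiewicz (2020) achieved linear worst-case time for arbitrary DAGs. In a nearly identical random DAG, drawn with reversed edges, Janson (2023) showed that the last node has on the order of $n^{1-1/k}$ ancestors. Burghart (2026) found limit laws for the number of descendants. Janson's estimate leads to expected time $O(n^{1-1/k})$, the best bound we can derive from earlier work. We know of no earlier lower bound for this problem in the random model.

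Our growth estimates adapt Janson's backward exposure of the graph and the urn viewpoint used by Burghart. Altering an unread part of a graph is a standard lower bound device, applied to bidirectional search by Haeupler et al. (2024). Counting collisions in an adaptive exploration is also standard (Goldreich and Ron, 2002), and Alon et al. (2023) prove lower bounds for path finding in random graphs with the same kind of queries. The new difficulty here is acyclicity: an algorithm can exclude an unread edge by finding a directed path in the opposite direction. We must show that it cannot find enough such paths.

## 2 THE MODEL

The following is an equivalent form of the model of Chen and Pearl (2014).

**Definition 1.** *(Random Bayesian Network)* Order a set $V$ of $n$ nodes uniformly at random. Independently for each node, choose its parent set uniformly among the sets of at most $k$ earlier nodes. The resulting DAG on $V$ is $G_{n,k}$.

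Every DAG on $V$ with indegree at most $k$ has positive probability. The ordering is not part of the input.

**Definition 2.** *(Exact Algorithm)* An algorithm receives two fixed distinct nodes $X,Y\in V$. It may adaptively *query* any node, which returns its parents and children, listed by name. The algorithm may be randomized. It is *exact* if, on every DAG on $V$ with indegree at most $k$, it always returns a minimal d-separator of $X$ and $Y$, or correctly reports that they are adjacent.

Our lower bounds count only queries. Our upper bounds count all steps on a random access machine, including one for each list entry read.

Nonadjacent nodes always have a minimal d-separator with at most $k$ nodes, but they may also have larger ones. For example, take $k=2$. Let $X$ have parents $a,b$ and let $Y$ have parents $c,d$. Give both $a$ and $c$ the parents $s_1,s_2$, and give both $b$ and $d$ the parents $s_3,s_4$. Then $\{s_1,s_2,s_3,s_4\}$ is a minimal d-separator. We therefore allow outputs of any size.

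Throughout, $k\ge2$ is fixed, $n$ is sufficiently large, and constants may depend on $k$. Put
$$\gamma=\frac{k(k-1)}{k^2+k-1},\qquad \alpha=\Big(1-\frac2k\Big)\gamma,\qquad h=\exp\big(4\sqrt{k\ln n\ln\ln n}\big).$$
Thus $h=n^{o(1)}$, while $h$ exceeds every fixed power of $\ln n$.

**Theorem 1.** *(Lower Bound)* For every exact algorithm and every $1\le t\le n^\gamma h^{-3k}$, the probability of making more than $t$ queries on $G_{n,k}$ is at least $t^{-2/k}h^{-5}$. In particular, the expected number of queries is at least $n^\alpha h^{-3k}$.

**Theorem 2.** *(Matching Algorithm)* There is an exact randomized algorithm whose expected time on $G_{n,k}$ is $O(n^\alpha)$ if $k\ge3$, and $n^{o(1)}$ if $k=2$. For each fixed $0<\theta<\gamma$, its time exceeds $n^\theta$ with probability at most $n^{-2\theta/k+o(1)}$.

**Theorem 3.** *(Parent Lists Only)* If queries return only parents, every exact algorithm makes $\Omega(n^{1-1/k}h^{-2k})$ queries on $G_{n,k}$ in expectation. The algorithm of Tian et al. (1998) takes expected time $O(n^{1-1/k})$.

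The exponents have a simple explanation. A node near position $n^{1-\gamma/k}$ in the ordering has about $n^\gamma$ ancestors and about $n^\gamma$ descendants, so it is costly to explore in either direction. Both $X$ and $Y$ are such nodes with probability about $n^{-2\gamma/k}$.

## 3 MATHEMATICAL TOOLS

In the analysis we identify nodes with their positions $1,\dots,n$, and write $x,y$ for the positions of $X,Y$. Let $\mathrm{pa}(v)$ be the parent set of $v$. The sets $\mathrm{An}(v)$ and $\mathrm{De}(v)$ of ancestors and descendants both include $v$. A *root* is a node without parents. The *family* of $v$ is $\{v\}\cup\mathrm{pa}(v)$. The *moral ancestral graph* has node set $\mathrm{An}(\{x,y\})$ and is formed by making the family of each of these nodes a clique.

We use three published facts about DAGs.

* **(F1)** A subset of $\mathrm{An}(\{x,y\})\setminus\{x,y\}$ d-separates $x$ and $y$ if and only if it separates them in the moral ancestral graph (Lauritzen et al., 1990).
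* **(F2)** Every minimal d-separator lies in $\mathrm{An}(\{x,y\})$. For bounded indegree and nonadjacent $x,y$, one can be found from parent lists in time $O(|\mathrm{An}(\{x,y\})|)$ (Tian et al., 1998).
* **(F3)** If $x,y$ are nonadjacent and $y\notin\mathrm{An}(x)$, then $\mathrm{pa}(y)$ d-separates them (Pearl, 1988).

Next, choose a subset of size at most $r\le k$ uniformly from a set of $j$ elements. Its size is $r$ with probability $1-O(1/j)$. By symmetry, the probability $\pi$ that it contains a given element satisfies
$$(1-O(1/j))\,r/j\le\pi\le r/j. \tag{1}$$
It contains two given elements with probability $O(1/j^2)$.

Finally, we need two martingale estimates. Write $D^{(r)}=D(D+1)\cdots(D+r-1)$.

**Lemma 1.** *(Urn Growth)* Let $D_0,\dots,D_s$ be an adapted sequence of positive integers with increments in $\{0,1\}$ and $D_0$ constant. Let $\pi_i$ be the conditional probability, given the past, that $D_{i+1}=D_i+1$. Let $\lambda_i\ge0$ be constants.

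(a) If always $\pi_i\le\lambda_iD_i$, then $E[D_s^{(r)}]\le D_0^{(r)}\prod_i(1+r\lambda_i)$ for every integer $r\ge1$.

(b) If $D_0=1$, then
$$P(D_s\le a\text{ and }\pi_i\ge\lambda_iD_i\text{ for all }i)\le2\sqrt a\,\exp\Big(-\frac12\sum_i\lambda_i\Big).$$

*Proof.* Part (a) follows from $(D+1)^{(r)}=(1+r/D)D^{(r)}$. For (b), put $g(D)=\prod_{i=1}^{D-1}(1-\frac1{2i})$, so that $g(D)\ge1/(2\sqrt D)$. When $\pi_i\ge\lambda_iD_i$, the conditional expectation of $g(D_{i+1})$ is at most $e^{-\lambda_i/2}g(D_i)$. Replace $g$ by zero once this condition fails, and apply Markov's inequality. ∎

**Lemma 2.** *(Weighted Trials)* In a finite adaptive sequence of trials, let each trial have a weight $\omega\ge0$ and an upper bound $\pi$ on its conditional success probability, both determined by the past. Let $Z$ be the total weight of the successes, and let $\Lambda=\sum\omega\pi$. For constants $\mu,a>0$,
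$$P(Z>a\mu,\ \Lambda\le\mu)\le1/a.$$
If all weights are $0$ or $1$, then also $P(Z>2\mu+a,\ \Lambda\le\mu)\le e^{-a}$.

*Proof.* Set all weights to zero, starting with the first trial that would take the running sum $\Lambda$ above $\mu$. This changes nothing on the event $\Lambda\le\mu$. Now $E[Z]\le\mu$, and for weights in $\{0,1\}$ we have $E[e^Z]\le e^{(e-1)\mu}$. Apply Markov's inequality. ∎

## 4 BASIC PROPERTIES

In this section, we bound the growth of ancestors and descendants in $G=G_{n,k}$, and then describe the inputs on which every algorithm is slow.

Let $\mathcal F_j$ denote the information in the subgraph induced by $(j,n]$. For $u>j$, put $k_u=k-|\mathrm{pa}(u)\cap(j,n]|$. Given $\mathcal F_j$, the sets $\mathrm{pa}(u)\cap[1,j]$ are independent, and each is uniform among the subsets of size at most $k_u$. Hence (1) applies to the edge $j\to u$ with $r=k_u$.

### 4.1 Ancestors and Descendants

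Let $L=\lceil C\ln n\rceil$ for a large constant $C$. Call $G$ *tame* if every directed path has at most $L$ nodes, every node has fewer than $L$ neighbors, there are at most $L$ roots, and for all nodes $v$ and reals $1\le p\le v\le q$,
$$|\mathrm{An}(v)\cap[p,n]|\le L(v/p)^{k-1},\qquad|\mathrm{De}(v)\cap[1,q]|\le L(q/v)^k. \tag{2}$$

**Lemma 3.** *(Growth)* The graph $G$ is tame with probability $1-O(n^{-2})$. Moreover, $E|\mathrm{An}(v)|\le3v^{1-1/k}$ and $E|\mathrm{De}(v)|\le(n/v)^k$.

*Proof.* It suffices to treat integers $p\le v\le q\le n$. If $v$ has $D$ descendants in $[1,j]$, then $j+1$ is a descendant with conditional probability at most $kD/j$. Lemma 1(a) and $1+rk/j\le(1+1/j)^{rk}$ give
$$E\,|\mathrm{De}(v)\cap[1,q]|^r\le r!\,(q/v)^{rk}.$$

Suppose $v$ has $a$ ancestors in $(j,n]$. At least $a-1$ edges join these nodes, so their values $k_u$ sum to at most $ka-(a-1)\le(k-1)(a+1)$. Thus, given $\mathcal F_j$, node $j$ is an ancestor with probability at most $(k-1)(a+1)/j$. Applying Lemma 1(a) to $D=a+1$ for $j=v-1,\dots,p$ gives
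$$E\,|\mathrm{An}(v)\cap[p,n]|^r\le(r+1)!\,(v/p)^{r(k-1)}.$$
For the expectations, take $r=1$, $q=n$ and $p=\lceil v^{1-1/k}\rceil$, and count all nodes below $p$ as ancestors. For (2), take $r=\lceil4\ln n\rceil$ and use Markov's inequality and a union bound.

The expected number of directed paths with $i$ edges from a given node is at most
$$\frac1{i!}\Big(\sum_{v=2}^n\frac k{v-1}\Big)^i\le\frac{(2k\ln n)^i}{i!}. \tag{3}$$
The same bound holds for sets of $i$ children of a given node. It also holds for sets of $i$ roots, since $v$ is a root with probability at most $1/v$. For $i=L-k$ and large $C$, it is below $n^{-3}$. ∎

### 4.2 Hard Pairs

Fix an integer $\sqrt n\le m\le n/2$ and distinct positions $x,y\in(m,2m]$. Put
$$M=m^{1-1/k},\qquad\beta=Mh^2,\qquad R=\mathrm{De}(\{x,y\})\cap[1,mh],\qquad A=\mathrm{An}(R).$$
Note that $\beta=o(m)$ and $(m/\beta)^{k-1}=Mh^{2-2k}$.

The *private ancestors* of $x$ are defined recursively. The node $x$ is one. A node $j\le m$ is one if it has exactly one child in $A$ and this child is a private ancestor of $x$. Each private ancestor has a unique directed path to $x$. Private ancestors of $y$ are defined in the same way.

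Call $(G,x,y)$ *hard* if $G$ is tame and the following hold.

* **(H1)** The nodes $x,y$ have no parents above $m$, and no common descendant in $[1,mh]$.
* **(H2)** Each of $x,y$ has at least $(m/\beta)^{k-1}/L$ private ancestors in $[\beta,n]$.
* **(H3)** If $(n/m)^k\le M$, each of $x,y$ has at least $(n/m)^k/L$ descendants.

**Lemma 4.** *(Hard Pairs)* Uniformly in $m,x,y$, the triple $(G,x,y)$ is hard with probability at least $4^{-k}-o(1)$.

The proof is in the Appendix. A directed path from a private ancestor of $x$ to $R$ stays in $A$, so it passes through $x$. Hence (H1) implies the following, and likewise with $x,y$ exchanged:
$$\text{no private ancestor of }x\text{ has a descendant in }\mathrm{De}(y)\cap[1,mh]. \tag{4}$$

## 5 d-SEPARATOR ANALYSIS

In this section, we determine what an exact algorithm must have seen before it can stop.

Fix a hard triple, and a run that stops after at most $t$ queries, where $1\le t\le Mh^{-2k}$. Let $Q$ be the set of queried nodes, and let $H$ be the graph on $V$ formed by the edges returned. Call a node *unseen* if it is isolated in $H$ and lies outside $Q\cup\{x,y\}$. All but at most $Lt+2$ nodes are unseen.

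### 5.1 Open Nodes

A private ancestor $b$ of $x$ is *open* if its path to $x$ lies in $H$, but some edge of $G$ into $b$ does not. Then $b\notin Q$, and $b$ has fewer than $k$ parents in $H$.

An *open descendant* of $y$ is a descendant of $y$ in $H$ that lies outside $Q$. When queries return only parents, we instead declare $y$ to be its own only open descendant. These definitions, and the next lemma, also apply with $x,y$ exchanged.

**Lemma 5.** *(Open Nodes)* Summing over the open ancestors $b\ge\beta$ of $x$,
$$\sum_b(b/m)^{k-1}\ge\frac1{2L^2}. \tag{5}$$
If queries also return children and $th^{2k}\le(n/m)^k\le M$, then, summing over the open descendants $f$ of $y$,
$$\sum_f(m/f)^k\ge\frac1{2L^2}. \tag{6}$$

*Proof.* Since $Lt+2=o((m/\beta)^{k-1}/L)$, at least half of the nodes counted in (H2) are unseen. For each of them, take the last edge outside $H$ on its path to $x$. The head of that edge is an open ancestor $b\ge\beta$. By (2),
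$$\sum_bL(b/\beta)^{k-1}\ge\frac{(m/\beta)^{k-1}}{2L},$$
which is (5).

Similarly, at least half of the descendants counted in (H3) are unseen. On a directed path from $y$ to such a node, the tail of the first edge outside $H$ is an open descendant. Hence $\sum_fL(n/f)^k\ge(n/m)^k/(2L)$, which is (6). ∎

### 5.2 A Necessary Condition for Stopping

**Lemma 6.** *(Stopping Condition)* After possibly exchanging $x$ and $y$, the graph $H$ contains a directed path from every open ancestor of $x$ to every open descendant of $y$.

*Proof.* By (H1), $x$ and $y$ are nonadjacent, so the output is a set $S$. Consider any DAG of indegree at most $k$ obtained from $H$ by adding edges between nodes outside $Q$. With parent lists only, it is enough that the heads of the new edges lie outside $Q$. The same run is possible on this DAG, so $S$ is a minimal d-separator there.

In particular, $S$ is a minimal d-separator in $H$. By (F1) and (F2), it is a minimal separator in the moral ancestral graph of $H$. Let $C_x,C_y$ be the components of $x,y$ after $S$ is removed from that graph. By minimality, each node of $S$ has a neighbor in both. All families below are taken in $H$.

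We claim that the family of every node on the path from an open ancestor of $x$ to $x$ meets $C_x\cup C_y$. This is clear for $x$. Let $u\to v$ be an edge of the path, and suppose the family of $v$ meets $C\in\{C_x,C_y\}$. That family is a clique, so it lies in $C\cup S$. If $u\in C$, the claim holds for $u$. Otherwise $u\in S$, and $u$ has a neighbor in the other component. Since $u$ is private, the only families of ancestral nodes that contain $u$ are those of $u$ and $v$. The neighbor therefore lies in the family of $u$. This proves the claim, and the same argument applies to $y$.

The family of an open ancestor thus meets exactly one of $C_x,C_y$, which we call its *color*. Suppose an open ancestor $b$ of $x$ and an open ancestor $b'$ of $y$ have different colors. Add $w\to b$ and $w\to b'$, where $w$ is unseen. Then $w\notin S$, and $w$ joins $C_x$ to $C_y$ in the new moral ancestral graph. This contradicts (F1). Both $x$ and $y$ have open ancestors by (5), so all open ancestors share one color. By symmetry, let it be $C_x$.

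Now let $b$ be an open ancestor of $x$ and $f$ an open descendant of $y$. If $H$ has no directed path from $b$ to $f$, then adding $f\to b$ preserves acyclicity and the indegree bound. The path from $y$ to $f$ now lies in the ancestral set. It avoids $S$, because by (H1) no proper descendant of $y$ in $G$ is an ancestor of $x$ or $y$. Moreover, $f$ now belongs to the family of $b$, which meets $C_x$. So $S$ fails to separate $x$ and $y$, a contradiction. ∎

### 5.3 Proof of Theorem 3

Take $m=\lfloor n/2\rfloor$ and $t=Mh^{-2k}$. By Lemma 4, with probability bounded away from zero, $x,y\in(m,2m]$ and the triple is hard. Suppose that the algorithm then stops within $t$ queries. By Lemmas 5 and 6, a private ancestor of one of $x,y$ is an ancestor of the other, contrary to (4). This gives the lower bound. The upper bound follows from (F2) and Lemma 3. ∎

## 6 COLLISION ANALYSIS

When child lists are available, the paths required by Lemma 6 may well exist in $G$. In this section, we show that a fast algorithm cannot find all of them.

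A *level* is an interval $[p,2p)$ with $p=2^i\beta\le n$ for an integer $i\ge0$. We refer to it by its left endpoint $p$. There are at most $L$ levels. Until the proof of Theorem 1, we fix the ordering and the algorithm's random bits, and assume that $x,y\in(m,2m]$ and
$$t\ge1,\qquad th^{2k}\le(n/m)^k\le M. \tag{7}$$

### 6.1 The Exploration

We analyze an exploration with two phases. In the first, query $y$, and keep querying children of queried nodes until exactly $\mathrm{De}(y)$ has been queried. In the second, run the algorithm for at most $t$ queries. Let $H^*$ consist of all revealed edges, so that $H\subseteq H^*$.

A node is *known* once a query at it has begun or an edge at it has been revealed. If $G$ is tame, at most
$$N=2L^2M=2L^2\beta/h^2$$
nodes ever become known.

Split a query at $w$ into *probes*. A probe $(u,v)$, with $u<v$, asks whether $u\to v$ is an edge. First probe the pairs formed by $w$ and a known node, and then the other pairs containing $w$. No pair is probed twice. A probe of the first kind is a *trial* if $u\ge\beta$ and at most $N$ nodes are known.

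A trial $(u,v)$ succeeds with conditional probability at most $2k/v$. Indeed, every earlier probe $(u',v)$ had $u'$ known, so at least $v-1-N\ge v/2$ possible parents of $v$ remain unprobed. Each probe concerns a single parent set. Given the history, the undiscovered parents of $v$ therefore form a uniform subset of the unprobed candidates, subject only to a size bound. Now (1) applies.

A revealed edge is of one of three kinds:

* a *collision*, if both endpoints were already known;
* an *up edge*, if it made its tail known;
* a *down edge*, if it made its head known.

A node becomes known only once. Thus it is the tail of at most one up edge, the head of at most one down edge, and never both.

**Lemma 7.** *(Collisions)* Let $J=k\ln n/\ln h$. With probability $1-o(1)$, uniformly in the algorithm and the parameters, the following hold.

(a) Every directed path of $H^*$ inside $[\beta,n]$ contains at most $J$ collisions.

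(b) For all levels $p\le q$ and every node $u$ in level $p$, at most $L(q/p)^{k-1}$ nodes in level $q$ can be reached from $u$ by zero or more down edges followed by one collision.

The proof is in the Appendix. The exponent $k-1$ in (b) is essential: descendants in $G$ grow with exponent $k$, and we use this difference of one.

### 6.2 Counting Connected Pairs

**Lemma 8.** *(Connected Pairs)* Suppose the triple is hard and the conclusions of Lemma 7 hold. Let $B$ be a set of private ancestors of $x$ in level $p$, and let $F$ be a set of descendants of $y$ in level $q$. The number of pairs in $B\times F$ joined by a directed path of $H^*$ is at most
$$h^{-1/8}\sqrt{|B||F|\,(m/p)^{k-1}(q/m)^k}.$$

*Proof.* On a directed path, a down edge cannot be followed immediately by an up edge. Write $U,D,C$ for up edges, down edges and collisions. A path from $B$ to $F$ with $j\le J$ collisions then has the form
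$$(U^*\,D^*C)^j\ U^*\,D^*,$$
where a star means zero or more repetitions. Cut it into the $2j+2$ indicated pieces $U^*$, $D^*C$ and $D^*$. Its *type* consists of $j$ and the levels of the $2j+1$ cut points. There are at most $L^{2J+2}$ types.

Let $z$ be the start of the final piece, and let $r$ be its level. Every descendant of $y$ becomes known in the first phase. So a down edge with its head in $\mathrm{De}(y)$ also has its tail in $\mathrm{De}(y)$. Following the final piece backward shows that $z\in\mathrm{De}(y)$. By (4), $z>mh$, and hence $r>mh/2$.

Fix a type that occurs. For a piece running from level $a$ to level $c$, we have the following bounds.

| Piece | Ends, given the start | Starts, given the end |
|---|---|---|
| $U^*$ | $L$ | $L(2c/a)^{k-1}$ |
| $D^*C$ | $L(c/a)^{k-1}$ | $kL$ |
| final $D^*$ | $L(2c/a)^k$ | $L$ |

The entries $L$ and $kL$ hold because up edges are determined going forward, down edges are determined going backward, paths have at most $L$ nodes, and indegrees are at most $k$. The other entries come from (2) and Lemma 7(b).

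Let $P_1$ and $P_2$ be the products of the two columns of bounds over all pieces. The level ratios telescope, so
$$P_1P_2\le L^{6j+6}\Big(\frac rp\Big)^{k-1}\Big(\frac qr\Big)^k=L^{6j+6}\,\frac mr\Big(\frac mp\Big)^{k-1}\Big(\frac qm\Big)^k.$$
Paths of this type connect at most
$$\min(|B|P_1,|F|P_2)\le\sqrt{|B||F|P_1P_2}$$
pairs. Summing over types and using $m/r<2/h$ gives the stated bound, with $\sqrt2\,L^{5J+5}h^{-1/2}$ in place of $h^{-1/8}$. By the choice of $h$, we have $L^J=h^{1/16+o(1)}$. The factor is therefore $h^{-3/16+o(1)}\le h^{-1/8}$. ∎

### 6.3 Proof of Theorem 1

Given $1\le t\le n^\gamma h^{-3k}$, put $m=\lfloor nt^{-1/k}h^{-2}\rfloor$. Then $\sqrt n\le n^{1-\gamma/k}\le m\le n/2$. Since $(1-\gamma/k)(1-1/k)=\gamma$,
$$th^{2k}\le(n/m)^k\le n^\gamma\le M,$$
so (7) holds. The probability that $x,y\in(m,2m]$ is $(1-o(1))t^{-2/k}h^{-4}$.

Condition on such an ordering and on the random bits. With probability at least $4^{-k}-o(1)$, the triple is hard and Lemma 7 holds both for the exploration above and for the one with $x,y$ exchanged. We show that the algorithm then makes more than $t$ queries.

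Suppose not. By symmetry, assume that Lemma 6 holds as written. Apply the pigeonhole principle over levels to (5) and (6). This gives a set $B$ of open ancestors of $x$ in a level $p$, and a set $F$ of open descendants of $y$ in a level $q$, with
$$|B|\ge\frac{(m/2p)^{k-1}}{2L^3},\qquad|F|\ge\frac{(q/m)^k}{2L^3}.$$
By Lemma 6, all $|B||F|$ pairs are connected in $H\subseteq H^*$. Lemma 8 now yields
$$|B||F|\le h^{-1/4}(m/p)^{k-1}(q/m)^k\le2^{k+1}L^6h^{-1/4}|B||F|,$$
which is impossible for large $n$.

The probability of more than $t$ queries is thus at least $(4^{-k}-o(1))t^{-2/k}h^{-4}\ge t^{-2/k}h^{-5}$. Taking $t=n^\gamma h^{-3k}$ shows that the expected number of queries is at least $t^{1-2/k}h^{-5}\ge n^\alpha h^{-3k}$. ∎

## 7 A MATCHING ALGORITHM

In this section, we prove Theorem 2. Let $d=1+\lceil3\log_k\ln n\rceil$. After checking whether $X$ and $Y$ are adjacent, the algorithm has three stages. Visited nodes are marked in lazily initialized arrays, so there is no setup cost.

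1. Interleave four searches, for $\mathrm{An}(X)$, $\mathrm{An}(Y)$, $\mathrm{De}(X)$ and $\mathrm{De}(Y)$, until one finishes. Its result identifies one of $X,Y$ that is not an ancestor of the other. Rename them so that $Y\notin\mathrm{An}(X)$.
2. List the directed paths with $d$ edges that end at $X$ or $Y$. Extend each backward to a root by repeatedly choosing a uniformly random parent, and call the results *walks*. Return $\mathrm{pa}(Y)$ if, for every $u\in\mathrm{pa}(Y)$, there are a walk to $X$ and a walk to $Y$ with the same root whose union meets $\mathrm{pa}(Y)$ exactly in $u$.
3. Otherwise, run the algorithm of (F2).

### 7.1 Correctness

By (F3), $\mathrm{pa}(Y)$ is a d-separator. If Stage 2 returns it, then for each $u\in\mathrm{pa}(Y)$ the moral ancestral graph has a path from $X$ to $Y$ that avoids $\mathrm{pa}(Y)\setminus\{u\}$. By (F1), no proper subset of $\mathrm{pa}(Y)$ is a d-separator. Stage 3 is correct by (F2).

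### 7.2 Complexity

A set of $a$ nodes spans at most $ka$ edges. Hence Stage 1 takes time proportional to the size of the smallest of the four sets. The larger of $x,y$ equals $v$ with probability at most $2v/n^2$. By Lemma 3, the expected time of Stage 1 is at most a constant times
$$\sum_{v=1}^n\frac v{n^2}\min\big(v^{1-1/k},(n/v)^k\big).$$
Splitting the sum at $v=n^{1-\gamma/k}$ shows that it is $O(n^\alpha)$ for $k\ge3$, and $O(\ln n)$ for $k=2$.

On a tame graph, Stage 2 takes polylogarithmic time. Stage 3 takes time $O(Ln^{1-1/k})$, since by (2) a node has at most $Ln^{1-1/k}$ ancestors above position $n^{1-1/k}$. On every graph the total time is at most $n^{1+o(1)}$, so graphs that are not tame contribute $o(1)$ to the expectation.

**Lemma 9.** *(Rare Fallback)* Stage 3 is reached with probability at most $n^{-1/2+o(1)}$.

The proof is in the Appendix. Stage 3 therefore contributes at most $n^{1/2-1/k+o(1)}$ to the expected time. This is $n^{o(1)}$ for $k=2$. For $k\ge3$ it is $o(n^\alpha)$, because $1/2-1/k<\alpha$ is then equivalent to $k^2-3k+1>0$.

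For the tail bound, (2) shows that Stage 1 takes time $O(L(n/\max(x,y))^k)$ on a tame graph. This exceeds $n^\theta/2$ with probability at most $n^{-2\theta/k+o(1)}$. The probabilities of reaching Stage 3 and of a graph that is not tame are smaller, since $2\gamma/k\le2/5$. This proves Theorem 2. ∎

## 8 CONCLUSION

For fixed $k\ge2$ and exact algorithms without an ordering or preprocessing, the linear bound of Chen and Pearl can be improved to $n^{\alpha+o(1)}$, and no smaller exponent is possible. The lower bounds also apply to finding a d-separator of minimum size, since such a set is minimal.

Exactness cannot be dropped. By Lemmas 3 and 9, simply returning $\mathrm{pa}(Y)$ is correct with probability $1-o(1)$, so the polynomial cost is that of certifying the answer. We leave open whether the factor $h^{-3k}$ in the expectation bound of Theorem 1 can be replaced by a constant.

## Appendix

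### Hard Pairs

We prove Lemma 4. Independently, each of $x,y$ has all its parents in $[1,m]$ with probability at least
$$\frac{\sum_{i\le k}\binom mi}{\sum_{i\le k}\binom{2m}i}=2^{-k}-o(1).$$
Let $\mathcal E$ be the event that both do and that $G$ is tame. Then $P(\mathcal E)\ge4^{-k}-o(1)$. It suffices to show, for each remaining requirement, that the probability that $\mathcal E$ holds and the requirement fails is $o(1)$.

*Common descendants.* On $\mathcal E$, neither of $x,y$ is a descendant of the other. Their smallest common descendant $v$, if there is one, has two distinct parents, one in $\mathrm{De}(x)$ and one in $\mathrm{De}(y)$. If $v\le mh$, tameness bounds each of these sets below $v$ by $Lh^k$. Given any graph on $[1,v-1]$ with these bounds, $v$ has two such parents with probability $O(L^2h^{2k}/v^2)$. The sum over $v>m$ is $o(1)$.

*Descendants.* Assume $(n/m)^k\le M$, and let $D_j=|\mathrm{De}(x)\cap[1,j]|$ for $j\ge x$. While $D_j\le M$, we have $D_j/j\le m^{-1/k}$. By (1) and the Bonferroni inequality, the conditional probability of an increment is then at least $(1-1/\ln n)kD_j/j$. Apply Lemma 1(b) with
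$$a=(n/m)^k/L,\qquad\sum_j\lambda_j\ge k\ln(n/m)-O(1).$$
If $D_n\le a$, then all $D_j\le M$. Hence $P(D_n\le a)=O(L^{-1/2})$. The same holds for $y$.

*Private ancestors.* Expose $\mathcal F_j$ for $j=m,m-1,\dots$, deciding the status of each node down to $\lceil\beta\rceil$. The set $A_j=A\cap(j,n]$ is determined by $\mathcal F_j$. Put $\eta=2L^2/h$. On a tame graph, (2) and $m^{k-1}=M^k$ give, for $j\ge\beta$,
$$|A_j|\le2Lh^k\cdot L(mh/\beta)^{k-1}=\eta\beta\le\eta j.$$

Call the private ancestors of $x$ simply private. Now let $D_j$ count the private nodes above $j$, so that $D_m=1$. Let $\xi_j$ count the edges from nonprivate nodes in $(j,m]$ to private nodes. Let $\sigma_j$ be the sum of $k_u$ over private $u>j$. On $\mathcal E$,
$$\sigma_j=kD_j-(D_j-1)-\xi_j\ge(k-1)D_j-\xi_j. \tag{8}$$

Condition on $\mathcal F_j$ with $|A_j|\le\eta j$. The edges $j\to u$ with $u\in A_j$ are independent, and their probabilities sum to at most $k\eta$. Node $j$ is private if exactly one of them is present and its head is private. By (1),
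$$P(j\text{ is private}\mid\mathcal F_j)\ge(1-O(\eta))\,\sigma_j/j. \tag{9}$$
An edge from $j$ contributes to $\xi_{j-1}$ only if $j$ has a second child in $A_j$. Therefore
$$E[\xi_{j-1}-\xi_j\mid\mathcal F_j]\le k^2\eta D_j/j.$$

Let $\Xi$ be the sum of $(\xi_{j-1}-\xi_j)/D_j$ over those $j\in[\beta,m]$ with $|A_j|\le\eta j$. Then $E[\Xi]=O(\eta\ln n)$, so $\Xi\le1/\ln n$ with probability $1-o(1)$. Suppose this and $\mathcal E$ hold. Since $D_j$ grows as $j$ decreases, $\xi_j\le\Xi D_j\le D_j/\ln n$ throughout. By (8) and (9), every step then has increment probability at least $(1-2/\ln n)(k-1)D_j/j$.

Apply Lemma 1(b) with
$$a=(m/\beta)^{k-1}/L,\qquad\sum_j\lambda_j\ge(k-1)\ln(m/\beta)-O(1).$$
The remaining probability that (H2) fails for $x$ is $O(L^{-1/2})$. The same holds for $y$. ∎

### Collisions

We prove Lemma 7. The exceptional events below are bounded by Lemma 2 without conditioning on tameness. We then argue deterministically for tame graphs outside these events. On a tame graph, every collision inside $[\beta,n]$ is a successful trial.

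*Part (a).* Call $(u,v)$, with $\beta\le u\le v$, a *$j$-pair* if both nodes are known and some revealed directed path from $u$ to $v$ has exactly $j$ collisions. We allow $u=v$ when $j=0$. A $j$-pair remains one as the exploration continues. Let $P_j(p,q)$ be the final number of $j$-pairs with $u$ in level $p$ and $v$ in level $q$.

Put $K=L^{12}$ and $\rho=N/\beta$. We show that, for all $j<L$ and all levels $p\le q$,
$$P_j(p,q)\le K^{2j+1}\rho^{j+1}\frac{q^k}{p^{k-1}}. \tag{10}$$

For $1\le j<L$ and levels $p'\le q'$, give a trial $(w,z)$ the following weight. Count the triples $(i,u,v)$ such that $0\le i<j$, node $u$ is in level $p'$, node $v$ is in level $q'$, and just before the trial $(u,w)$ is an $i$-pair and $(z,v)$ is a $(j-1-i)$-pair. Let $Z_j(p',q')$ and $\Lambda_j(p',q')$ be as in Lemma 2, with $\pi=2k/z$, and put
$$\mu_j(p',q')=2kL^3K^{2j}\rho^{j+1}\frac{q'^k}{p'^{k-1}}.$$
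By Lemma 2 and a union bound over at most $L^3$ choices, with probability at least $1-1/L$,
$$\Lambda_j(p',q')\le\mu_j(p',q')\quad\text{implies}\quad Z_j(p',q')\le L^4\mu_j(p',q') \tag{11}$$
for all $j,p',q'$. Assume this, and let $G$ be tame.

For $j=0$, there are at most $N\le\rho q$ choices of $v$, and then at most $L(2q/p)^{k-1}$ choices of $u$. This gives (10).

Let $j\ge1$, and assume (10) for smaller values. Each pair is probed at most once, so summing over $i$ and over the levels $a\le c$ of $w,z$ gives
$$\Lambda_j(p',q')\le\sum_{i<j}\ \sum_{p'\le a\le c\le q'}\frac{2k}c\,P_i(p',a)\,P_{j-1-i}(c,q').$$
There are at most $L^3$ terms. By induction, each is at most
$$2kK^{2j}\rho^{j+1}(a/c)^k\,q'^k/p'^{k-1}.$$
Hence $\Lambda_j\le\mu_j$, and (11) bounds $Z_j$.

Now take a path witnessing a $j$-pair. Trim it to the subpath that starts with its first collision and ends with its last. Let $u,v$ be the endpoints of this subpath, in levels $p',q'$. The edge of the subpath that was revealed last is a collision. Indeed, it is either an end edge, or both of its endpoints lie on edges revealed earlier. So $(u,v)$ is counted in the weight of that successful trial. Restoring the two trimmed ends with (2), we obtain
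$$P_j(p,q)\le\sum_{p\le p'\le q'\le q}L\Big(\frac{2p'}p\Big)^{k-1}L\Big(\frac{2q}{q'}\Big)^kZ_j(p',q')=O(L^{11})\,K^{2j}\rho^{j+1}\frac{q^k}{p^{k-1}}.$$
This proves (10) for large $n$.

Finally, $K^2\rho=2L^{26}/h^2\le1/h$, so $P_j(p,q)\le n^kh^{-(j+1)}<1$ whenever $J\le j<L$. Tameness excludes $j\ge L$.

*Part (b).* Fix $u$ and $q$. Give a trial $(w,z)$ weight $1$ if $z$ is in level $q$ and $w$ can already be reached from $u$ by zero or more down edges. Give other trials weight $0$.

This counts every collision relevant to (b). A down edge into $w$ is revealed when $w$ becomes known, and its tail is known before that. Thus any sequence of down edges ending at $w$ is revealed before every collision at $w$.

On a tame graph, there are at most $L(2q/p)^k$ choices of $w$ and at most $N$ choices of $z$. Hence
$$\Lambda\le L\Big(\frac{2q}p\Big)^kN\,\frac{2k}q=2^{k+1}kL\,\frac Np\Big(\frac qp\Big)^{k-1}\le\Big(\frac qp\Big)^{k-1}.$$
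By the second bound of Lemma 2, the probability that $G$ is tame and $Z>2(q/p)^{k-1}+2\ln n$ is at most $n^{-2}$. A union bound over at most $nL$ choices of $u,q$ proves (b). ∎

### Rare Fallback

We prove Lemma 9. The walks are generated symmetrically in $X,Y$, so we may generate them regardless of Stage 1. We show that, with the stated probability, the test in Stage 2 succeeds under both namings.

Put $s=\lceil\sqrt n\rceil$. Reveal $x,y$ and the graph on $[1,s]$. If this graph has at most $L$ roots, choose a root $r^*$ that a random backward walk from a uniform node of $[1,s]$ reaches with probability at least $1/L$.

Generate the walks by *visits*, starting with $x,y$ at depth $0$. A visit at depth less than $d$ schedules visits to all parents. A deeper visit schedules a visit to one random parent. Perform the visits of depth less than $d$ first, and then finish the walks one at a time. Reveal a parent set above $s$ only when its node is visited. On a tame graph there are at most $W=2k^dL=O(\ln^4n)$ visits. We bound three events, each intersected with tameness.

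(i) *Some visit of depth at most $d$ is at a node of $[1,s]$.* Each of $x,y$ is uniform and independent of the graph on the positions. By (3), this has probability at most
$$\frac{2s}n\sum_{i\le d}(2k\ln n)^i=n^{-1/2+o(1)}.$$

(ii) *Some visited node above $s$ has fewer than $k$ parents, or some node above $s$ is scheduled twice.* Until this happens, each visit above $s$ reveals a fresh parent set. That set is too small with probability $O(1/s)$, and contains an already scheduled node with probability at most $kW/s$. The total probability is $O(W^2/s)$.

(iii) *Neither (i) nor (ii) occurs, but all $k^{d-1}$ walks through some parent of $x$ or $y$ miss $r^*$.* Given that a walk steps from a fresh node above $s$ into $[1,s]$, its entry point is uniform by symmetry. It then ends at $r^*$ with conditional probability at least $1/L$. Since $k^{d-1}\ge\ln^3n$, this event has probability at most $2k(1-1/L)^{k^{d-1}}=O(n^{-2})$.

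Outside these events, $x,y$ are nonadjacent, and their $2k$ parents are distinct and are each visited once. Each of these parents lies on a walk with root $r^*$. The test therefore succeeds under either naming. ∎
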